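# The Exact Confidence Cost of Learning a Distribution from Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A menu query names at most $k$ of $n$ labels and receives one draw from an unknown distribution conditioned on them. The cost of learning the distribution to total-variation error $\varepsilon$ with failure probability $\delta$ was known up to constant factors for pairs. For intermediate menu sizes even its order was open.

We find the order for every $k$, and we find the leading constant. Let $z$ be the two-sided normal quantile of $\delta$. Whenever $\varepsilon\to0$ and $\min\{k,\log(1/\delta)\}=o(n)$, the minimax number of adaptive queries is

$$(1+o(1))\,\frac{k}{k-1}\,R(z^2/k)^2\,\frac{n}{\varepsilon^2}$$

for one explicit function $R$. For pairs and $\delta\to0$, this is $(27/128+o(1))\,n\log(1/\delta)/\varepsilon^2$. The formula has a phase transition: confidence has no first-order cost exactly when $k\ge(27\pi/16)z^2$. The learner divides its budget between a high-dimensional estimation problem and a scalar one, and uses a winner chain to make all other work negligible. The lower bound shows that posterior curvature imposes the same division on every adaptive learner.

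## 1 Introduction

Consider a learner who sees a distribution $p$ on $[n]$ only through small menus. It selects a set $S$ of at most $k$ labels and observes a draw from $p(\cdot\mid S)$. Write $q_{\le k}(n,\varepsilon,\delta)$ for the number of queries needed to learn $p$ within total variation $\varepsilon$ with probability $1-\delta$.

Improving a bound of Kleinberg et al. (2026), Dewasurendra (2026, Theorem 1 and Proposition 6) proved that for $n\ge4$, $\varepsilon\le1/16$ and $\delta\le1/8$,

$$q_{\le2}=\Theta\Big(\frac{n\log(1/\delta)}{\varepsilon^2}\Big),\qquad q_{\le k}=\Omega\Big(\frac{n+(n/k)\log(1/\delta)}{\varepsilon^2}\Big).\tag{1}$$

That paper leaves open whether the second bound is tight, and whether the natural $k$-winner chain attains it. We answer both questions affirmatively. Our main result goes further and replaces the unspecified constants by an asymptotic equality.

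Let $Z$ be standard normal, and define $z$ by $\mathbb P(|Z|>z)=\delta$. Put $\psi(\sigma,u)=\mathbb E(\sigma Z+u)_+$ and

$$R_t(a,\lambda)=\psi\left(\frac{1-a}{\sqrt\lambda},\sqrt{\frac{t\,a^3(1-a)}{1-\lambda}}\right),\qquad R(t)=\sup_{0\le a\le1}\ \inf_{0<\lambda<1}R_t(a,\lambda).\tag{2}$$

**Theorem 1 (Exact minimax complexity).** *Along any sequence of parameters with $2\le k\le n$, $0<\delta\le1/2$, $\varepsilon\to0$ and $\min\{k,\log(1/\delta)\}/n\to0$,*

$$q_{\le k}(n,\varepsilon,\delta)=(1+o(1))\,\frac{k}{k-1}\,R\Big(\frac{z^2}{k}\Big)^2\,\frac{n}{\varepsilon^2}.$$

For pairs, the limiting conditions say only that $n\to\infty$ and $\varepsilon\to0$. Their relative speed is arbitrary, and $\delta$ may be fixed or decay at any rate. The target may have arbitrary dynamic range and zero masses. Our second result is nonasymptotic.

**Theorem 2 (Every menu size).** *There is a universal $C$ such that, for all $2\le k\le n$, $0<\varepsilon\le1$ and $0<\delta\le1/2$, one trajectory of the $k$-winner chain of length at least*

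$$C\,\frac{n+(n/k)\log(1/\delta)}{\varepsilon^2},$$

*from any start, has empirical law within $\varepsilon$ of $p$ with probability at least $1-\delta$. Hence the second bound in (1) is tight.*

Table 1: Consequences of Theorem 1 under its hypotheses, with $L=\log(1/\delta)$.

| Regime | $\varepsilon^2q_{\le k}/n$ from (1) | Value up to a factor $1+o(1)$ |
|---|---|---|
| Pairs, fixed $\delta$ | $\Theta(L)$ | $2R(z^2/2)^2$ |
| Pairs, $\delta\to0$ | $\Theta(L)$ | $27L/128$ |
| $k=o(L)$ | $\Omega(L/k)$ | $27L/(128(k-1))$ |
| $k\ge(27\pi/16)z^2$ | $\Omega(1)$ | $k/(2\pi(k-1))$ |

**Why two kinds of error compete.** The hardest targets have one label of mass $a$ and many nearly equal light labels. Suppose a fraction $\lambda$ of the menus contain only light labels. These queries control the individual light errors, which average out over the alphabet and give the first argument of $\psi$ in (2). The other queries control the total light mass. That error is a single random number, so it must be controlled at its $\delta$-quantile. It shifts all light errors in the same direction and gives the second argument.

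**Why no other target is harder.** After a rough sorting, almost all the mass outside a short initial segment lies in nearly uniform groups. The segment is cheap to learn because it is short. The relative group masses are cheap because of a new occupation bound for partitions. Only the two errors above remain.

**Contributions.**

1. We determine the minimax complexity to a factor $1+o(1)$, for pairs and larger menus.
2. We prove that a single $k$-winner trajectory is order-optimal, without burn-in or median aggregation.
3. We locate the exact menu size at which the cost of confidence disappears.

## 2 Model and Algorithm

A query to a nonempty set $S$ with $|S|\le k$ returns $i\in S$ with probability $p_i/p(S)$. Menus of mass zero follow an arbitrary fixed response law. A learner is adaptive and randomized, has a fixed budget, and outputs a distribution $\hat p$. The quantity $q_{\le k}$ is the least budget that achieves $\mathbb P_p\{d_{\rm TV}(\hat p,p)>\varepsilon\}\le\delta$ for every $p$.

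The *$k$-winner chain* adds $k-1$ distinct, uniformly chosen other labels to its current state, queries this menu, and moves to the response. It can be run inside any set of at least $k$ labels.

The function $\psi$ is jointly convex and positively homogeneous. It is nondecreasing and 1-Lipschitz in each of $\sigma\ge0$ and $u$. We have $z^2\asymp\log(1/\delta)$, and log-concavity of the normal tail gives

$$\mathbb P(|Z|>\theta z)\le\delta^\theta\quad(\theta\ge1),\qquad \mathbb P(|Z|>\theta z)\ge\delta^\theta\quad(0\le\theta\le1).\tag{3}$$

Set $t=z^2/k$ and $m=R(t)^2/\varepsilon^2$. Proposition 7 below, which concerns only the function (2), shows that

$$m\asymp(1+z^2/k)/\varepsilon^2,\tag{4}$$

and that $R(t)^2=1/(2\pi)$ for small $t$.

To prove Theorem 1 we may pass to subsequences, so we assume one of three regimes:

- **I.** $k=o(n)$ and $k+z^2\to\infty$.
- **II.** $k$ is constant and $z$ is bounded.
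- **III.** $k/n$ is bounded away from zero and $z^2=o(n)$.

The upper bound in regime III follows from regime I by using menus of size $k'=\lceil z\sqrt n\rceil$. Indeed, $k'\to\infty$, $k'=o(n)$ and $z^2/k'\to0$.

Fix $\gamma\in(0,1/2)$, to be sent to zero last. The letter $C$ denotes universal constants. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\gamma$ and the parameter sequence, but not on $p$. Asymptotic inequalities are asserted far enough along the sequence.

In regimes I and II let $\zeta=\max\{k/n,\varepsilon\}^{1/7}\to0$. Let the group size $M$ be $k$ in regime I. In regime II let $M\ge k$ be a large constant depending on $\gamma$, chosen in Section 4.

**Algorithm 1 (Split-budget learner).** The chains in steps 1, 3 and 5 each run for $\lceil\gamma nm\rceil$ steps.

1. Run the chain on $[n]$ to obtain an empirical law $\tilde p$. Relabel so that $\tilde p_1\ge\dots\ge\tilde p_n$. Let the *head* $H$ be the shortest prefix with $|H|\ge\zeta^5n$ whose complement $\Lambda$ has size divisible by $M$. Cut the *light* set $\Lambda$ into consecutive groups $G$ of size $M$.
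2. Choose $\lambda$ with $R_t(\tilde p(H),\lambda)\le(1+\gamma)R(t)$. Set $\sigma=((\lambda+\gamma)m)^{-1/2}$ and $r=\lceil(1-\lambda+\gamma)km\rceil$.
3. Run the chain inside $H$ to obtain an empirical law $\hat p_H$. Run it inside $\Lambda$ to obtain group frequencies $\hat w_G$.
4. For each group, compute the estimate $\hat v_G$ of $p(\cdot\mid G)$ from Lemma 4 at noise level $\sigma$.
5. Estimate $p(\Lambda)$ by $\hat b$ as follows.
   - If $\tilde p_1<\zeta$, let $\hat b$ be the frequency of $\Lambda$ in a fresh chain on $[n]$.
   - Otherwise split $\Lambda$ into $\lceil|\Lambda|/(k-1)\rceil$ sets $S$ of size at most $k-1$. Query each $S\cup\{1\}$ until label 1 has won there $r$ times. Let $W$ be the total number of light wins, and abort if it exceeds $3r/\zeta$. Set $\hat\omega=\hat p_H(1)W/r$ and $\hat b=\hat\omega/(1+\hat\omega)$.
6. Output $(1-\hat b)\hat p_H$ on $H$ and $\hat b\,\hat w_G\hat v_G$ on each group $G$.

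### 2.1 The role of the chain

In Dewasurendra (2026), winner trajectories consume the entire budget. Here they receive only an $O(\gamma)$ fraction and handle quantities that do not affect the leading constant. Almost all queries go to the group estimates and to the menus $S\cup\{1\}$, in proportions adapted to the head mass.

## 3 One Trajectory Serves Every Menu Size

**Theorem 3 (Occupation of a partition).** *Let $\hat p_T$ be the empirical law of $T$ steps of the $k$-winner chain, from any start. For $0<\delta\le1/2$ put*

$$\alpha=\max_ip_i,\qquad \Delta=\sqrt{\frac{(1+\alpha n/k)\log(1/\delta)}{T}}.$$

*Each of the following holds with probability at least $1-\delta$.*

*(a) For a fixed set $B$, $\ |\hat p_T(B)-p(B)|\le C\Delta$.*

*(b) For a fixed partition $\mathcal G$ of $[n]$, with $\mu=\sum_{G\in\mathcal G}(\max_{i\in G}p_i+1/n)$,*

$$\sum_{G\in\mathcal G}|\hat p_T(G)-p(G)|\le C\mu^{1/4}\sqrt{n/T}+C\Delta.$$

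Appendix A proves this. As in the pairwise analysis of Dewasurendra (2026), variances are bounded by Green functions and then summed by telescoping. We replace the explicit diagonalization used there by a pointwise inequality that holds for all $k$. It also produces the factor $\mu^{1/4}$, which is small for large, nearly uniform groups.

*Proof of Theorem 2.* Apply (b) to the partition into singletons, for which $\mu=2$, and use $\alpha\le1$. □

## 4 Splitting the Budget Attains the Constant

Two estimates must be efficient to first order. They are proved in Appendices B and C.

**Lemma 4 (Efficient group estimate).** *Let $\sigma\to0$, and let a group of size $M$ have positive mass and conditional law $v$. There is a distribution-valued estimator $\hat v$ using at most $(1+\gamma+o(1))\frac{k}{k-1}M/\sigma^2$ queries such that:*

*(a) $\mathbb E\,d_{\rm TV}(\hat v,v)^2=O(\sigma^2)$ for every $v$.*

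*(b) If $v$ is within $\zeta$ of uniform in total variation, then for either sign and uniformly in $b,d\ge0$,*

$$\mathbb E\sum_i\big(d\hat v_i\pm b(\hat v_i-v_i)\big)_+\le\psi(b\sigma,d)+o(b\sigma+d).$$

*In regime I, $\hat v$ is the empirical law of $\lceil k/\sigma^2\rceil$ queries to the whole group.*

**Lemma 5 (Efficient anchor count).** *Let $b=p(\Lambda)$. Suppose $p_1\ge\zeta/2$ and every set $S$ in step 5 has mass $O(\zeta^2)$. With probability at least $1-2^{-\gamma/2}\delta$, the count $W$, continued without aborting, satisfies*

$$\Big|\frac Wr-\frac b{p_1}\Big|\le(1+\gamma)z\sqrt{\frac{b}{p_1r}}+O(\varepsilon^{3/2}).$$

*Proof of the upper bound in Theorem 1.* Put $\delta'=(1-2^{-\gamma/2})\delta/6$, so that $\log(1/\delta')=O(z^2)$. We discard at most six events of probability $\delta'$, together with the exceptional event of Lemma 5. Their total probability is at most $\delta$.

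**The pilot.** By Theorem 3 and (4), $d_{\rm TV}(\tilde p,p)=O(\varepsilon)\le\zeta^2$ except with probability $\delta'$. Condition on such a pilot. All estimates below are uniform over it. Write

$$a=p(H),\quad b=1-a,\quad p_H=p(\cdot\mid H),\quad w_G=p(G\mid\Lambda),\quad v_G=p(\cdot\mid G).$$

When a conditioning set has mass zero, define its conditional law to equal the corresponding estimate.

We have $k\zeta^{-2}\le|H|\le2\zeta^5n$, so $M/|H|=O(\zeta^2)$. Every light label has $\tilde p_i\le1/|H|$. The largest pilot mass in a group is at most the average over the preceding $M$ labels. Hence

$$p(S)=O(\zeta^2)\quad(S\subseteq\Lambda,\ |S|\le M),\qquad\sum_G\max_{i\in G}p_i\le\frac1M+2\zeta^2.\tag{5}$$

Averaging $\tilde p$ within each group moves it in $\ell_1$ by at most $\sum_GM(\max_G\tilde p-\min_G\tilde p)\le M/|H|$. Averaging is an $\ell_1$ contraction, so it moves $p$ by $O(\zeta^2)$. Call a group *bad* if $v_G$ is farther than $\zeta$ from uniform. By Markov's inequality, the bad groups have total $p$-mass $O(\zeta)$.

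**The head and the group masses.** Theorem 3 inside $H$, together with (4), gives

$$d_{\rm TV}(\hat p_H,p_H)=O\big(\varepsilon\sqrt{|H|/n}\big)\le\zeta^2\varepsilon\tag{6}$$

except with probability $\delta'$. For the conditional law on $\Lambda$ and its partition into groups, (5) gives $b\mu\le2/M+2\zeta^2$ and $b\alpha=O(\zeta^2)$. So, except with probability $\delta'$,

$$b\,d_{\rm TV}(\hat w,w)\le\frac{C(2/M+2\zeta^2)^{1/4}}{\sqrt{\gamma(1+t)}}\,\varepsilon+O\big(\varepsilon\sqrt{k/n+\zeta^2}\big)\le\gamma\varepsilon.\tag{7}$$

The last inequality holds in regime I because $M(1+t)=k+z^2\to\infty$. In regime II we choose the constant $M$ large enough for it to hold.

**The light mass.** By (4), $\sigma=O(\varepsilon)$ and $z/\sqrt r=O(\varepsilon)$. Define

$$D=(1+\gamma)z\sqrt{a^3b/r}=O(\sqrt b\,\varepsilon).$$

We claim that

$$|\hat b-b|\le D+o(\varepsilon).\tag{8}$$

If $\tilde p_1<\zeta$, then $\max_ip_i\le2\zeta$. Theorem 3(a) gives $|\hat b-b|=O(\varepsilon\sqrt{k/n+\zeta})$ except with probability $\delta'$.

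Otherwise Lemma 5 applies by (5). On its event $W/r\le3/\zeta$, so the algorithm does not abort. The true odds are $\omega=b/a=(p_1/a)(b/p_1)$. Using (6) and $p_1\le a$,

$$|\hat\omega-\omega|\le\frac{p_1}a\Big|\frac Wr-\frac b{p_1}\Big|+3\zeta\varepsilon\le(1+\gamma)z\sqrt{\frac b{ar}}+o(\varepsilon).$$

In particular $a|\hat\omega-\omega|=O(\varepsilon)$. The identity $\hat b-b=a^2(\hat\omega-\omega)/(1+a(\hat\omega-\omega))$ now gives (8).

**Combining the errors.** Let $d$ be $\hat b-b$ clipped to $[-D,D]$. In the output, replace $\hat b$ by $b+d$, then $\hat p_H$ by $p_H$, and then $\hat w$ by $w$. Call the resulting distribution $p'$. The first two replacements cost $o(\varepsilon)$ in total variation. By (7), the third costs at most

$$(b+D)\,d_{\rm TV}(\hat w,w)\le\gamma\varepsilon+O(\varepsilon)\sqrt{b\,d_{\rm TV}(\hat w,w)}\le\gamma\varepsilon+o(\varepsilon).$$

If $d\ge0$, then $p'\le p$ on $H$, so $d_{\rm TV}(p',p)=\sum_{i\in\Lambda}(p'_i-p_i)_+$. If $d\le0$, it equals $\sum_{i\in\Lambda}(p_i-p'_i)_+$. In both cases it is at most $\max\{U_+,U_-\}$, where

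$$U_\pm=\sum_Gw_G\sum_{i\in G}\big(D\hat v_{G,i}\pm b(\hat v_{G,i}-v_{G,i})\big)_+.$$

Each inner sum lies between $D$ and $D+b\,d_{\rm TV}(\hat v_G,v_G)$. By Lemma 4(a), the bad groups contribute at most $O(\varepsilon)\sqrt b\sum_{G\text{ bad}}w_G=O(\varepsilon\sqrt\zeta)$ to the mean. Lemma 4(b) handles the others, so

$$\mathbb EU_\pm\le\psi(b\sigma,D)+o(\varepsilon).$$

Each of $U_\pm$ is within $o(\varepsilon)$ of its mean except with probability $\delta'$:

- In regime I, each group receives $T\ge\gamma km=\Omega(z^2/\varepsilon^2)$ independent queries. One response from $G$ changes $U_\pm$ by at most $2(b+D)w_G/T$. By (5), the squares of these bounds sum to $O(\zeta^2/T)$. The bounded-differences inequality gives deviation $O(\zeta\varepsilon)$.
- In regime II, $\delta'$ is bounded below. Independence across groups and Lemma 4(a) give variance $O(\sigma^2\sum_Gp(G)^2)=O(\zeta^2\varepsilon^2)$, and Chebyshev's inequality applies.

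Finally, $|a-\tilde p(H)|\le\zeta^2$ and $(1+\sqrt t)/\sqrt m=O(\varepsilon)$. Therefore

$$\psi(b\sigma,D)\le\frac{1+\gamma}{\sqrt m}\,\psi\left(\frac b{\sqrt{\lambda+\gamma}},\sqrt{\frac{ta^3b}{1-\lambda+\gamma}}\right)\le\frac{1+\gamma}{\sqrt m}R_t(\tilde p(H),\lambda)+o(\varepsilon).$$

By step 2 this is at most $(1+\gamma)^2\varepsilon+o(\varepsilon)$. The total error is thus at most $(1+4\gamma)\varepsilon$.

**The budget.** The chains of steps 1, 3 and 5 use at most $4\lceil\gamma nm\rceil$ queries. Step 4 uses at most $(1+\gamma+o(1))(\lambda+\gamma)\frac k{k-1}nm$. The anchor count uses at most

$$\frac{nr}{k-1}+\frac{3r}\zeta+1=(1+o(1))(1-\lambda+\gamma)\frac k{k-1}nm.$$

The sum is at most $(1+9\gamma)\frac k{k-1}nm$ on every execution. Run the algorithm at accuracy $\varepsilon/(1+4\gamma)$ and let $\gamma\downarrow0$. □

## 5 No Adaptive Design Lowers the Constant

We start from the heavy-and-light target of Dewasurendra (2026) and perturb every coordinate independently. The next lemma, proved in Appendix D, turns a bound on posterior curvature into a lower bound on error.

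**Lemma 6 (Gaussian comparison).** *Let $X$ have density proportional to $e^{-V}$ on $[-\rho,\rho]$, where $V$ is smooth and $V''\le s^{-2}$.*

*(a) For every convex 1-Lipschitz $f$,*
$$\mathbb Ef(X)\ge\mathbb Ef(\mathbb EX+sZ)-Cs(s+|\mathbb EX|)/\rho.$$

*(b) For $|c|\le\rho/2$ and $h\ge0$,*
$$\mathbb P(|X-c|\ge hs)\ge\mathbb P\big(h\le|Z|\le\rho/(2s)\big).$$

*Proof of the lower bound in Theorem 1.* Use labels $0,1,\dots,N$, with $N=n-1$. Put $m_0=(1-\gamma)^{10}m$. We show that every learner making $Q=\lfloor\frac k{k-1}Nm_0\rfloor$ queries fails on some target with probability greater than $\delta$. First assume $k=o(n)$.

**The prior.** Choose $a_0$ with $\inf_\lambda R_t(a_0,\lambda)\ge(1-\gamma)R(t)$. Set $a=(1-\gamma)a_0+\gamma/2$ and $b=1-a$, both at least $\gamma/2$. Since $a\ge(1-\gamma)a_0$ and $b\ge(1-\gamma)(1-a_0)$,

$$\inf_\lambda R_t(a,\lambda)\ge(1-\gamma)^3R(t).\tag{9}$$

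Let $\rho=\varepsilon^{2/3}$ and $\tau=\varepsilon\min\{N^{1/4},\varepsilon^{-1/12}\}$. Then

$$\varepsilon=o(\tau),\qquad\tau=o(\rho),\qquad\rho^2+\tau^2/\rho+\tau/\sqrt N=o(\varepsilon).\tag{10}$$

Draw $x_0,\dots,x_N$ independently from $\mathcal N(0,\tau^2)$ conditioned on $[-\rho,\rho]$. Let $p$ be proportional to the weights $ae^{x_0}$ and $(b/N)e^{x_i}$ for $i\ge1$. A bar will denote an average over $i=1,\dots,N$.

The transcript $\mathcal T$ includes the learner's random seed. Define $\mathcal T$-measurable numbers $c_i$ by $\hat p_i=(b/N)(1+c_i)$. Expanding the weights and their sum gives, for $i\ge1$,

$$\hat p_i-p_i=\frac bN\Big((\bar c+ax_0)+(c_i-\bar c-x_i)+O(|\bar x|+\rho^2)\Big).\tag{11}$$

**Curvature.** Given $\mathcal T$, the posterior density on the cube is proportional to the prior times the response probabilities. Write it as $e^{-V}$. A query $S$ adds to $\nabla^2V$ the covariance matrix of the indicator vector of a draw from $p(\cdot\mid S)$, whatever the response was. Hence $\nabla^2V\succeq\tau^{-2}I$ and

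$$\partial_{ii}V\le A_i:=\tau^{-2}+\sum_{\text{queries }S}\ \sup_x\,p(i\mid S)\big(1-p(i\mid S)\big).$$

Over the cube, the conditional probability of any set of responses stays within a factor $e^{2\rho}$ of its value at $x=0$. So a menu without label 0 adds at most $e^{4\rho}(1-1/k)$ to $\sum_{i\ge1}A_i$ and nothing to $A_0$. A menu with label 0 adds at most $e^{2\rho}(k-1)b/(aN)$ to each of them.

Let $\lambda_0$ be the realized fraction of menus without label 0. By (4), (10) and $k=o(n)$, there is a deterministic positive $\xi\to0$ such that, for every transcript,

$$\bar A\le(\lambda_0+\xi)m_0,\qquad\max\{A_0,\,z^2/\tau^2\}\le(1-\lambda_0+\xi)\frac ba\,km_0.$$

Call the two right sides $\sigma^{-2}$ and $s^{-2}$, and put $u=(1-\gamma)azs$. All three of $\sigma,s,u$ are functions of $\mathcal T$. With $\lambda=(\lambda_0+\xi)/(1+2\xi)$, inequality (9) gives

$$b\,\psi(\sigma,u)\ge\frac{(1-\gamma)R_t(a,\lambda)}{\sqrt{(1+2\xi)m_0}}\ge\frac{\varepsilon}{(1-\gamma)\sqrt{1+2\xi}}\ge(1+\gamma)\varepsilon.\tag{12}$$

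**The individual light errors.** Define

$$Y_\pm=\frac1N\sum_{i\ge1}\big(u\pm(c_i-\bar c-x_i)\big)_+.$$

Let $\theta_i$ be the conditional mean of $x_i$ given $\mathcal T$ and all other coordinates. Let $s_i=A_i^{-1/2}\le\tau$. By Lemma 6(a), the corresponding conditional mean of the $i$th summand is at least

$$\psi\big(s_i,\,u\pm(c_i-\bar c-\theta_i)\big)-C\tau(\tau+|\theta_i|)/\rho.$$

Average over $i$ and use the convexity of $\psi$. Jensen's inequality gives $N^{-1}\sum_is_i\ge\bar A^{-1/2}\ge\sigma$. We obtain

$$\mathbb E[Y_\pm\mid\mathcal T,x_0]\ge\psi(\sigma,u)-\big|\mathbb E[\bar x\mid\mathcal T,x_0]\big|-E,$$

where $E\ge0$ has expectation at most $2C\tau^2/\rho$, because $\mathbb E|\theta_i|\le\mathbb E|x_i|\le\tau$. Also $\mathbb E|\bar x|\le\tau/\sqrt N$.

The Brascamp–Lieb (1976) inequality states that a density $e^{-V}$ on a convex set with $\nabla^2V\succeq\tau^{-2}I$ satisfies $\operatorname{Var}f\le\tau^2\mathbb E\|\nabla f\|_2^2$. Thus $\operatorname{Var}(Y_\pm\mid\mathcal T,x_0)\le\tau^2/N$.

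By (10), (12) and the inequalities of Markov and Chebyshev, the event $\mathcal A$ on which

$$b\min\{Y_+,Y_-\}\ge(1+\gamma/2)\varepsilon,\qquad|\bar x|\le\varepsilon N^{-1/8},\qquad\mathbb P\big(|x_0|\le\rho/4\mid\mathcal T,x_1,\dots,x_N\big)\ge\tfrac34$$

has probability $1-o(1)$. This event is determined by $(\mathcal T,x_1,\dots,x_N)$. Its probability will therefore multiply the tail probability below, which is why $\delta$ may be arbitrarily small.

**The common shift.** Total variation is at least each of $\sum_{i\ge1}(\hat p_i-p_i)_+$ and $\sum_{i\ge1}(p_i-\hat p_i)_+$. On $\mathcal A$, equation (11) therefore shows that the learner fails whenever $|\bar c+ax_0|\ge u$. With $c=-\bar c/a$, this condition reads $|x_0-c|\ge(1-\gamma)zs$.

Condition on a value of $(\mathcal T,x_1,\dots,x_N)$ in $\mathcal A$, and recall that $zs\le\tau$. If $|c|>\rho/2$, the condition holds whenever $|x_0|\le\rho/4$, which has probability at least $3/4\ge2^\gamma\delta$. If $|c|\le\rho/2$, Lemma 6(b) and (3) bound its probability below by

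$$\delta^{1-\gamma}-\delta^{\rho/(2\tau)}\ge(2^\gamma-o(1))\delta.$$

The failure probability averaged over the prior is thus at least $(1-o(1))2^\gamma\delta>\delta$.

**Regime III.** Here $k\to\infty$ and eventually $R(t)^2=1/(2\pi)$. Use the same prior with $a=\gamma$, and take $u=0$. Every menu adds at most $e^{2\rho}$ to $\sum_{i\ge1}A_i$, so we may take $\sigma^{-2}=(1+o(1))m_0$. Then $b\psi(\sigma,0)=(1-\gamma)\sigma/\sqrt{2\pi}\ge(1+\gamma)\varepsilon$. The analysis of $Y_\pm$ is unchanged, and $|\bar c+ax_0|\ge u$ always holds. The learner fails with probability $1-o(1)$.

Letting $\gamma\downarrow0$ completes the proof. □

## 6 Confidence Becomes Free at a Sharp Menu Size

**Proposition 7 (Shape of the constant).** *The function $R$ is nondecreasing and continuous on $(0,\infty)$, and*

$$\max\Big\{\frac1{2\pi},\frac{27t}{256}\Big\}\le R(t)^2\le\left(\Big(\frac1{2\pi}\Big)^{1/3}+\Big(\frac{27t}{256}\Big)^{1/3}\right)^3.$$

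*Moreover, $R(t)^2=1/(2\pi)$ if and only if $t\le t_*:=16/(27\pi)$.*

*Proof.* For $t'\ge t$ we have $R(t)\le R(t')\le\sqrt{t'/t}\,R(t)$, which gives the first claim. For the lower bounds take $a=0$, or take $a=3/4$ and use $\psi(\sigma,u)\ge u$. For the upper bound use $\psi(\sigma,u)\le\sigma/\sqrt{2\pi}+u$, the inequality $a^3(1-a)\le27/256$, and

$$\inf_\lambda\Big(\frac A{\sqrt\lambda}+\frac B{\sqrt{1-\lambda}}\Big)=(A^{2/3}+B^{2/3})^{3/2}.\tag{13}$$

The function $\psi(1,\cdot)$ has value $(2\pi)^{-1/2}$ and slope $1/2$ at zero. Its second derivative lies in $[0,(2\pi)^{-1/2}]$. Hence, for $u\ge0$,

$$1+\sqrt{\pi/2}\,u\le\sqrt{2\pi}\,\psi(1,u)\le1+\sqrt{\pi/2}\,u+u^2/2\le e^{\sqrt{\pi/2}\,u}.\tag{14}$$

Let $t=t_*$ and $0<a<1$, and choose $\lambda=(1-a)/(1-a/3)$. The arguments of $\psi$ in (2) become $\sigma=\sqrt{(1-a)(1-a/3)}$ and $\sigma\sqrt{2/\pi}\cdot2a/3$. By (14),

$$\sqrt{2\pi}\,R_t(a,\lambda)\le\sqrt{(1-a)(1-a/3)}\;e^{2a/3}\le1.$$

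The cases $a=0$ and $a=1$ are immediate. Conversely, (13) and the first inequality in (14) give, for every $a$,

$$\big(2\pi R(t)^2\big)^{1/3}\ge(1-a)^{2/3}+(\pi t/2)^{1/3}a(1-a)^{1/3}.$$

At $a=0$ the right side equals one and has derivative $(\pi t/2)^{1/3}-2/3$. This is positive when $t>t_*$. □

Table 1 follows, since $z^2\sim2\log(1/\delta)$ as $\delta\to0$. Comparing Theorem 1 at menu sizes $k$ and $n$ also gives the following.

**Corollary 8 (When bounded menus lose nothing).** *Suppose $\varepsilon\to0$, $\delta\to0$ and $\log(1/\delta)=o(n)$. Unrestricted conditional access requires $(1+o(1))\,n/(2\pi\varepsilon^2)$ queries. Menus of size at most $k$ match this to a factor $1+o(1)$ if and only if*

$$\liminf\frac{k}{\log(1/\delta)}\ge\frac{27\pi}{8}.$$

## 7 Related Work and Scope

**Restricted conditional learning.** Conditional oracles originate in distribution testing (Canonne et al., 2015; Chakraborty et al., 2016). Kleinberg et al. (2026) study learning from fixed menu families, use winner chains, and prove an $\Omega(n/\varepsilon^2)$ bound for unrestricted access. The closest work is Dewasurendra (2026). It proves the pairwise rate, proposes the bounded-menu rate and the $k$-winner chain, and introduces the two-point hard family for confidence. Those results hold up to constant or logarithmic factors.

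**Choice models and ordinary samples.** Chierichetti et al. (2026) learn the conditional law of every menu with $\Theta(n\log n/\varepsilon^2)$ queries, which is a stronger objective with a different rate. For ordinary samples and expected loss, the constant corresponding to $1/(2\pi)$ appears in Kamath et al. (2015) and Han et al. (2015).

**Borrowed techniques.** Counting wins until a reference label wins comes from multinomial-logit bandits and ranking (Agrawal et al., 2019; Saha and Gopalan, 2019). The correction in Appendix B is Le Cam's one-step estimator, and our shrinking prior follows the local minimax tradition (van der Vaart, 1998). The concentration step in Appendix A is a standard coupling argument (Paulin, 2015). Lemma 6(a) uses the crossing criterion of Karlin and Novikoff (1963) and is a truncated one-dimensional relative of the Gaussian comparison of Hargé (2004).

**Limits and open directions.** Theorem 1 is asymptotic, and we have not optimized its error term. It does not give the constant for fixed $n$ or fixed $\varepsilon$. It also omits the case in which both $k$ and $\log(1/\delta)$ are $\Omega(n)$. In these cases Theorem 2 and (1) still determine the order.

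## 8 Conclusion

To first order, learning from menus is a contest between the target's choice of one heavy mass and the learner's choice of one budget fraction. The value of that contest is $R$. It gives the constant $27/128$ for pairs at high confidence. It also shows that menus of size about $(27\pi/8)\log(1/\delta)$ are exactly what is needed to match unrestricted access.

## A Occupation Bounds for the Winner Chain

We prove Theorem 3. The chain is reversible on the support of $p$, because for $i\ne j$ the quantity $p_iP(i,j)$ is a constant multiple of $\sum_{S\ni i,j,\ |S|=k}p_ip_j/p(S)$.

Let $\kappa=(k-1)/(n-1)$, so $\kappa\ge k/(2n)\ge1/n$. From state $i$, a label $j\ne i$ joins the menu with probability $\kappa$. Given this, the other $k-2$ members have expected total mass at most $\kappa$. Jensen's inequality yields

$$P(i,j)\ge\frac{\kappa p_j}{p_i+p_j+\kappa}.\tag{15}$$

The same argument gives $P(i,i)\ge p_i/(p_i+\kappa)$, so (15) also holds for $j=i$. It remains valid when $p_i=0$.

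**Concentration.** By (15), $P(i,\cdot)\ge p/\ell$ with $\ell=\lceil1+2\alpha/\kappa\rceil\le2+4\alpha n/k$. Two copies of the chain can therefore be coupled to differ at no more than $\ell$ times in expectation. The theorem is trivial for $T<\ell$, so assume $T\ge\ell$.

Let $\Phi$ be $\hat p_T(B)$ or $\sum_G|\hat p_T(G)-p(G)|$. Changing one state changes $\Phi$ by at most $2/T$. Its mean thus differs from the stationary mean by at most $2\ell/T$.

Reveal the trajectory in at most $2T/\ell$ segments of length at most $\ell$. By the coupling, each increment of the Doob martingale has conditional range at most $4\ell/T$. The Azuma–Hoeffding inequality gives

$$\mathbb P(|\Phi-\mathbb E\Phi|\ge x)\le2e^{-x^2T/(16\ell)}.$$

This proves (a). For (b) it remains to bound the stationary mean.

**A pointwise inequality.** Work on the support of $p$. Define

$$K(i,j)=\frac{p_j}{1+np_i+np_j},\qquad c_i=\sum_jK(i,j),\qquad y_i=\sqrt{p_i/c_i}.$$

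By (15), $K\le P$ entrywise. Let $f$ have mean zero under $p$. Put $e_i=\sum_jp_iP(i,j)(f_i-f_j)^2$, so the Dirichlet form is $\mathcal E(f)=\frac12\sum_ie_i$. Since $K(i,j)\ge p_j/(3n\alpha)$, we have $\|f\|_p^2:=\sum_jp_jf_j^2\le3n\alpha\,\mathcal E(f)$.

By Cauchy–Schwarz and $K(i,j)\le p_j/(np_i)$,

$$c_i|f_i|\le\sum_jK(i,j)\big(|f_i-f_j|+|f_j|\big)\le\sqrt{\frac{c_ie_i}{p_i}}+\sqrt{\frac{c_i\|f\|_p^2}{np_i}}.$$

Thus $p_i|f_i|\le y_i\big(\sqrt{e_i}+\sqrt{3\alpha\mathcal E(f)}\big)$. Writing $y_G$ for the restriction of $y$ to $G$, we get

$$\sum_{i\in G}p_if_i\le\big(\sqrt2\,\|y_G\|_2+\sqrt{3\alpha}\,\|y_G\|_1\big)\sqrt{\mathcal E(f)}.$$

Take $f=(I-P)^{-1}(\mathbf 1_G-p(G))$. Then the left side and $\mathcal E(f)$ both equal the Green function $\Gamma_G=\langle\mathbf 1_G-p(G),f\rangle_p$.

For every eigenvalue $\theta\in[-1,1)$ we have $1+2\sum_{j=1}^{T-1}(1-j/T)\theta^j\le2/(1-\theta)$. For negative $\theta$, this holds because the alternating sum is nonpositive. A spectral expansion therefore gives $\operatorname{Var}\hat p_T(G)\le2\Gamma_G/T$ under stationarity. Hence

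$$\mathbb E|\hat p_T(G)-p(G)|\le\frac C{\sqrt T}\big(\|y_G\|_2+\sqrt\alpha\,\|y_G\|_1\big).\tag{16}$$

**Summation.** We claim that every subset $B$ of the support satisfies

$$\sum_{i\in B}y_i\le2\sqrt{3np(B)}+\sqrt{3|B|}\le4\sqrt{np(B)+|B|}.\tag{17}$$

List $B$ by decreasing mass, and let $s_i$ be the total mass of $i$ and its successors. If $p_i\ge1/n$, then $c_i\ge s_i/(3np_i)$, so

$$y_i\le\sqrt{3n}\,p_i/\sqrt{s_i}\le2\sqrt{3n}\,\big(\sqrt{s_i}-\sqrt{s_i-p_i}\big).$$

These bounds telescope to at most $2\sqrt{3np(B)}$. The remaining labels form a set $B_0$ on which $c_i\ge p(B_0)/3$. By Cauchy–Schwarz they contribute at most $\sqrt{3|B_0|}$. This proves (17).

Let $B$ contain one maximizer of $y_i$ from each group of positive mass. Then $np(B)+|B|\le n\mu$. Since $\|y_G\|_2^2\le\|y_G\|_\infty\|y_G\|_1$, two applications of (17) give

$$\sum_G\|y_G\|_2\le\Big(\sum_{i\in B}y_i\Big)^{1/2}\Big(\sum_iy_i\Big)^{1/2}\le C\mu^{1/4}\sqrt n.$$

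Also $\sum_G\|y_G\|_1\le4\sqrt{2n}$ and $\sqrt\alpha\le\mu^{1/4}$. Summing (16) proves (b). □

## B Efficient Estimation Inside a Group

We prove Lemma 4. Let $d_W$ be the Wasserstein-1 distance. Goldstein (2010, Theorem 1.1) shows that independent centered variables $\xi_j$ with total variance $s^2>0$ satisfy $d_W(\sum_j\xi_j,sZ)\le\sum_j\mathbb E|\xi_j|^3/s^2$. For centered indicators the bound is at most one.

Given (a), replacing $d\hat v_i$ by $d/M$ in (b) costs $o(d)$. It then suffices to find $s_i\ge0$ with

$$\frac1M\sum_i\Big[d_W\big(M(\hat v_i-v_i),s_iZ\big)+(s_i-\sigma)_+\Big]=o(\sigma).\tag{18}$$

**Regime I.** With $T=\lceil M/\sigma^2\rceil$ direct samples, $\mathbb E\|\hat v-v\|_1^2\le M/T\le\sigma^2$. Take $s_i=M\sqrt{v_i(1-v_i)/T}\le\sigma\sqrt{Mv_i}$. Each Wasserstein term is at most $M/T\le\sigma^2$. The average of $(s_i-\sigma)_+$ is at most $\sigma\sum_i(v_i-1/M)_+\le\sigma\zeta$. This proves (18).

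**Regime II.** Now $k$ and $M$ are constants. Let $T$ be the least multiple of $\binom Mk$ that is at least $\frac k{k-1}M/\sigma^2$. First run the chain inside the group for $\lceil\gamma T\rceil$ steps. Integrating the tail bound of Theorem 3 shows that its empirical law $\tilde v$ satisfies $\mathbb E\|\tilde v-v\|^2=O(\sigma^2)$.

Next make $T$ queries, using every $k$-subset equally often. Let $F$ be the vector of winning frequencies and $g(v)=\mathbb EF$. On the interior of the simplex,

$$g_i(v)=\binom Mk^{-1}\sum_{S\ni i}\frac{v_i}{v(S)}.$$

For a zero-sum vector $h$, the average of $h(S)$ over $S\ni i$ is $h_i(M-k)/(M-1)$. The derivative of $g_i$ at the uniform law in direction $h$ is therefore

$$h_i\Big(1-\frac{M-k}{k(M-1)}\Big)=\frac{h_i}A,\qquad A=\frac{k(M-1)}{(k-1)M}.$$

Set $\hat v=\tilde v+A(F-g(\tilde v))$ if $\min_i\tilde v_i\ge1/(2M)$ and this vector lies in the simplex. Otherwise set $\hat v=\tilde v$.

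The map $g$ is bounded, and it is smooth where all coordinates exceed $1/(4M)$. Hence $\|g(\tilde v)-g(v)\|=O(\|\tilde v-v\|)$ for every $v$ whenever $\min_i\tilde v_i\ge1/(2M)$. It follows that $\|\hat v-v\|=O(\|\tilde v-v\|+\|F-g(v)\|)$, which proves (a).

Suppose $v$ is within $\zeta$ of uniform. With probability $1-o(1)$, the vector $\tilde v$ is within $o(1)$ of uniform and the correction is applied. On that event,

$$\hat v-v=A(F-g(v))+o(\|\tilde v-v\|).$$

By Cauchy–Schwarz, the complementary event contributes $o(\sigma)$ to $\mathbb E\|\hat v-v-A(F-g(v))\|$. This expectation is therefore $o(\sigma)$.

Finally, $TF_i$ is a sum of $kT/M$ independent indicators with means $1/k+o(1)$. So

$$s_i^2:=M^2A^2\operatorname{Var}F_i=(1+o(1))\frac{MA^2(k-1)}{kT}\le(1+o(1))\sigma^2.$$

The normal approximation to $MA(F_i-g_i(v))$ has error at most $MA/T=O(\sigma^2)$. This proves (18). □

## C The Anchor Count

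We prove Lemma 5. On the menu $S\cup\{1\}$, the number of light wins before each win of label 1 is geometric with mean $\beta=p(S)/p_1=O(\zeta)$. These variables are independent. For small $|h|$, the centered cumulant generating function of one of them is

$$-\log\big(1-\beta(e^h-1)\big)-\beta h=\frac{\beta h^2}2\big(1+O(|h|+\beta)\big).$$

Let $\eta=\mathbb EW=rb/p_1$, let $\eta'=\eta+z^2/\varepsilon$, and put $X=(W-\eta)/\sqrt{\eta'}$. Since $z/\sqrt{\eta'}\le\sqrt\varepsilon$, for $h=O(z)$ we obtain

$$\log\mathbb Ee^{hX}=(1+o(1))\frac\eta{\eta'}\frac{h^2}2.$$

Take any sequence of admissible targets, and pass to a subsequence on which $\eta/\eta'$ converges and $z$ converges or tends to infinity.

If $z\to\infty$, Chernoff's bound gives

$$\mathbb P(|X|>(1+\gamma)z)\le2e^{-(1-o(1))(1+\gamma)^2z^2/2}=o(\delta).$$

If $z$ converges, then $X$ converges in law to a centered normal variable of variance at most one. By (3), the same probability is at most $(2^{-\gamma}+o(1))\delta$.

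So the probability is eventually below $2^{-\gamma/2}\delta$, uniformly over targets. Outside this event,

$$\Big|\frac Wr-\frac b{p_1}\Big|\le(1+\gamma)z\frac{\sqrt{\eta'}}r\le(1+\gamma)z\sqrt{\frac b{p_1r}}+\frac{(1+\gamma)z^2}{r\sqrt\varepsilon}.$$

The last term is $O(\varepsilon^{3/2})$ because $z^2/r=O(\varepsilon^2)$. □

## D Gaussian Comparison on an Interval

We prove Lemma 6.

**(a)** Let $c_0$ be a small universal constant. Jensen's inequality gives $\mathbb Ef(X)\ge\mathbb Ef(\mathbb EX+sZ)-s$, which suffices if $s+|\mathbb EX|\ge c_0\rho$. Assume the opposite.

For $|\theta|\le\rho/2$, let $Y_\theta$ have the law of $\theta+sZ$ conditioned on $[-\rho,\rho]$. Couple the two by resampling from the conditioned law when $\theta+sZ$ leaves the interval. This requires $|Z|>\rho/(2s)$, so $d_W(Y_\theta,\theta+sZ)\le Cs^2/\rho$. For small $c_0$, the intermediate value theorem now gives a $\theta$ with $\mathbb EY_\theta=\mathbb EX$. It satisfies $|\theta-\mathbb EX|\le Cs^2/\rho$.

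The ratio of the density of $X$ to that of $Y_\theta$ is log-convex. Unless the two laws agree, the set where this ratio is below one is an interval $J$ of positive length. Let $l$ be the affine function agreeing with $f$ at the endpoints of $J$. Both $f-l$ and the density difference are nonpositive on $J$ and nonnegative outside it. Since $\mathbb El(X)=\mathbb El(Y_\theta)$,

$$\mathbb Ef(X)\ge\mathbb Ef(Y_\theta)\ge\mathbb Ef(\mathbb EX+sZ)-2Cs^2/\rho.$$

**(b)** Assume $hs\le\rho/2$, since otherwise the claim is trivial. Write the density of $X$ as $e^{-(x-c)^2/(2s^2)+U(x)}$, with $U$ convex. On $[0,\rho/2]$, the density of $|X-c|$ at $y$ is

$$e^{-y^2/(2s^2)}\big(e^{U(c+y)}+e^{U(c-y)}\big).$$

The bracket is convex and even in $y$, so it is nondecreasing for $y\ge0$. Hence $|X-c|$ stochastically dominates $s|Z|$ when each is conditioned to be at most $\rho/2$. Removing the conditioning on $|X-c|$ can only increase its upper tail. Therefore

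$$\mathbb P(|X-c|\ge hs)\ge\mathbb P\big(|Z|\ge h\bigm||Z|\le\rho/(2s)\big)\ge\mathbb P\big(h\le|Z|\le\rho/(2s)\big).\qquad\square$$

## References

Agrawal, S., Avadhanula, V., Goyal, V., and Zeevi, A. (2019). MNL-Bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5).

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4).

Canonne, C. L., Ron, D., and Servedio, R. A. (2015). Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 44(3).

Chakraborty, S., Fischer, E., Goldhirsh, Y., and Matsliah, A. (2016). On the power of conditional samples in distribution testing. *SIAM Journal on Computing*, 45(4).

Chierichetti, F., Giacchini, M., Kumar, R., Lattanzi, S., Panconesi, A., Tani, E., and Tomkins, A. (2026). Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.

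Dewasurendra, P. (2026). The confidence cost of pairwise distribution learning. Manuscript.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38(4).

Han, Y., Jiao, J., and Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*, 61(11).

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130.

Kamath, S., Orlitsky, A., Pichapati, D., and Suresh, A. T. (2015). On learning distributions from their samples. In *Conference on Learning Theory*.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13(4).

Kleinberg, J., Saberi, A., Tan, X., and Velegkas, G. (2026). Learning distributions from multiple data providers. arXiv:2607.24732.

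Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20.

Saha, A. and Gopalan, A. (2019). Active ranking with subset-wise preferences. In *International Conference on Artificial Intelligence and Statistics*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
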